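# Optimal Margin Exponents for Model Reversal and Model Averaging Under Local Differential Privacy in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin and Bai (2026) classify under local differential privacy (LDP) in two stages. They fit weak classifiers to Laplace-perturbed data, and then reverse and average them using privatized binary evaluations. We determine how far this design can be improved for data that are linearly separable with margin $\gamma$ in $[-1,1]^d$. The dimension $d\ge2$, the privacy budget and the target error below $1/2$ are fixed, and $\gamma\to0$. Perturbed data alone require order $\gamma^{-(4d-1)}$ clients. With one round of evaluations of linear classifiers, the optimal number is $\gamma^{-d(4d-1)/(5d-1)}$, up to a logarithmic factor. The lower bound holds for every way of building and combining these classifiers, and model reversal and model averaging attain it with suitable weak classifiers. We also show that, for fixed $R$ and $\varepsilon\le1$, the best $R$-round $\varepsilon$-LDP protocol in which each client reports once needs order $\varepsilon^{-2}\gamma^{-(d-1)/R}$ clients, with no logarithmic gap. Hence the two-stage design has a smaller exponent than every non-interactive protocol exactly when $d\ge5$.

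## 1. Introduction

Local differential privacy protects a client from the server itself, because each record is randomized before it is sent.

**Definition 1 ($\varepsilon$-LDP, Kasiviswanathan et al., 2011).** A randomizer $Q$ is $\varepsilon$-LDP if $Q(A\mid u_1)\le e^{\varepsilon}Q(A\mid u_2)$ for all inputs $u_1,u_2$ and all measurable sets $A$ of reports.

Qin and Bai (2026) propose to spend only some of the clients on training. These clients send features with Laplace noise and labels with random flips, and the server builds many weak classifiers from them. Each remaining client receives one weak classifier and reports, by randomized response, whether it is correct on that client's record. The server reverses the classifiers that appear worse than chance and averages those that appear best. This procedure, model reversal and model averaging (MRMA), gives large gains in their experiments.

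Their excess risk bounds contain discrepancy terms that do not decrease with the number of clients. Two questions therefore remain:

- How far can better weak learners or better aggregation take this design?
- How does the design compare with the best possible LDP protocol?

We answer both for separable data in fixed dimension. The answers have a common form. A round with $n$ clients reduces the smallest learnable margin by a factor $n^{1/p}$, and the factors of successive rounds multiply. The exponent $p$ is $4d-1$ for the Laplace training round, $d$ for the final evaluation round, and $d-1$ for an optimal round. Our contributions are as follows.

1. **A Limit on the Two-Stage Design.** With $N_0$ training clients and $N_1$ clients evaluating linear classifiers, no method learns margins below order $(1+N_0)^{-1/(4d-1)}(1+N_1)^{-1/d}$. With a fixed number of linear weak classifiers, reversal and selection change only the constant.
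2. **Attaining the Limit.** We construct weak classifiers for which the unmodified reversal and averaging rules attain this bound, up to a logarithm in $N_1$.
3. **The Optimal Benchmark.** For any fixed number of rounds, with each client reporting once, we find the smallest learnable margin up to a constant, for every allocation of clients to rounds.

Section 2 reviews related work. Section 3 sets up the model and constructs the classifiers. Section 4 states the guarantees, Section 5 compares the designs, and Section 6 concludes. Proofs are in the Appendix.

## 2. Related work

**Classification Under LDP.** Berrett and Butucea (2019) and Ma and Yang (2024) obtain minimax rates under smoothness conditions on the regression function. Here the boundary is linear, but the features may concentrate arbitrarily near it, subject only to the margin. Su et al. (2022) learn halfspaces without interaction using public unlabeled data and distributional assumptions.

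**Interaction Under LDP.** Kasiviswanathan et al. (2011) first separated one round from two, using a class in which the second round recovers a sign. Smith et al. (2017) study interaction in convex learning, and Edmonds et al. (2020) characterize non-interactive query answering by factorization norms. Daniely and Feldman (2019) prove a one-round lower bound of order $\mathrm{mc}^{2/3}$, where $\mathrm{mc}$ is the margin complexity. For our class in fixed dimension, this is at most of order $\gamma^{-2/3}$.

The closest work is that of Dagan and Feldman (2020). They prove a one-round lower bound $\exp(\gamma^{-\Omega(1)})$ in dimension larger than $\gamma^{-2}$ and leave several rounds open. We borrow their idea of hiding a heavy atom near the boundary by matching moments with a light component. We nest this construction at several scales, in the spirit of Nemirovski (1994). We are not aware of earlier matching exponents in fixed dimension, even for one round.

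**Learning from Perturbed Data.** Laplace noise can be inverted by deconvolution (Fan, 1991). Dufraiche et al. (2026) use a similar inversion for Gaussian features and flipped labels. Our deconvolution step is standard. The new points are its sharp cost for this problem and how that cost combines with a later round.

**Other Tools.** The upper bounds use one-bit frequency oracles (Bassily and Smith, 2015), hierarchical histograms (Cormode et al., 2019), barycentric spanners (Awerbuch and Kleinberg, 2008) and the rescaling idea of Dunagan and Vempala (2008). The lower bounds use a divergence estimate of the kind in Duchi et al. (2018). They also use the Fourier analysis of the Radon transform (Natterer, 1986), which is familiar from halfspace discrepancy (Matoušek, 1999).

## 3. Privacy-Preserving Classification under LDP

### 3.1 Data and Notation

Clients hold independent copies of $(Z,Y)\in[-1,1]^d\times\{-1,1\}$, where $d\ge2$. Put $D=d+1$ and $\bar z=(z,1)\in\mathbb R^D$. For $\gamma\in(0,1]$, let $\mathcal P_\gamma$ be the class of distributions for which some $w^*$ satisfies
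$$\|w^*\|_1\le1,\qquad Y\,w^*\cdot\bar Z\ge\gamma\quad\text{almost surely}.$$
The server knows $\gamma$. A classifier $f$ predicts $\operatorname{sign}f(z)$, with $\operatorname{sign}0=-1$. It is *linear* if $f(z)=w\cdot\bar z$.

Fix $\alpha\in(0,1/2)$. A protocol is *$\alpha$-accurate* if its output has expected misclassification rate at most $\alpha$ under every $P\in\mathcal P_\gamma$. The Bayes risk is zero, so this is also its excess risk.

Constants $c,C>0$ may change between occurrences. Unless stated otherwise, they depend on $d$, $\alpha$, the number of rounds and the privacy budgets. They never depend on $\gamma$ or the numbers of clients. We write $q=e^\varepsilon/(1+e^\varepsilon)$.

### 3.2 Training and Evaluation Rounds

A protocol has $R$ rounds, and round $j$ uses a prescribed number $n_j$ of new clients. Each client reports once, in a standard Borel space. The server chooses the randomizers of a round using its own randomness and the reports of earlier rounds. We consider three kinds of round.

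1. In a **general round**, the server may assign any $\varepsilon$-LDP randomizer to each client.
2. In a **Laplace round**, a client reports $Z+\delta$, where $\delta$ has independent Laplace coordinates of scale $\lambda=2d/\varepsilon_z$. It also reports $Y$ by randomized response with budget $\varepsilon_y$, where $\varepsilon_z+\varepsilon_y=\varepsilon$.
3. In an **evaluation round**, each client is assigned a linear classifier $f$. It reports the bit $I\{\operatorname{sign}f(Z)=Y\}$, truthfully with probability $q$.

A *two-stage protocol* consists of a training round with $N_0\ge0$ clients and an evaluation round with $N_1\ge0$ clients. Its output is arbitrary and need not be linear. Its *training exponent* is
$$p=4d-1\ \text{ for a Laplace training round},\qquad p=d-1\ \text{ for a general training round}.$$

MRMA is one way to form the output. If $\hat r^{(b)}$ is the mean report for the weak classifier $f^{(b)}$, its accuracy is estimated by $\tilde r^{(b)}=(\hat r^{(b)}+q-1)/(2q-1)$. Put $f^{*(b)}=-f^{(b)}$ if $\tilde r^{(b)}<1/2$, and $f^{*(b)}=f^{(b)}$ otherwise. With $\tilde r^{*(b)}=\max\{\tilde r^{(b)},1-\tilde r^{(b)}\}$ and a cutoff $r_0$, the output is
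$$f^\dagger=\sum_{b=1}^B a_bf^{*(b)},\qquad a_b\propto\max\{\tilde r^{*(b)}-r_0,0\},\qquad\sum_ba_b=1.\tag{1}$$
If all the weights vanish, any output may be used. The method of Qin and Bai (2026), with weak classifiers linear in $Z$, is thus a two-stage protocol with $p=4d-1$.

### 3.3 Measure of Slack

A *signed feature* is a random vector $S\in\mathbb R^D$ with $\|S\|_\infty\in\{0,1\}$, computed from a client's record by a rule known to the server. It has *margin* $\gamma'>0$ if $w^*\cdot S\ge\gamma'\|S\|_\infty$ almost surely for some $w^*$ with $\|w^*\|_1\le1$. The basic example is $S=Y\bar Z$. The value $0$ marks records that have been set aside.

The training round is used to estimate how often a classifier errs by more than a slack $t$.

**Proposition 2.** *For each $t\in(0,1]$, in both cases below, one report yields statistics $T_w$, $\|w\|_1\le2$, such that*
$$\mathbb P(w\cdot S<-t)\le\mathbb ET_w\le\mathbb P(w\cdot S<-t/2),\qquad\mathbb ET_w^2\le\Gamma t^{-p}.\tag{2}$$
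*The randomizer does not depend on $w$, and $\Gamma\ge1$.*

*(a) For any signed feature, a one-bit $\varepsilon$-LDP report suffices, with $p=d-1$ and $\Gamma=C_d(2q-1)^{-2}$.*

*(b) For $S=Y\bar Z$, a Laplace report suffices, with $p=4d-1$ and $\Gamma=C$.*

### 3.4 Margin Amplification

The next result finds $D$ classifiers that rarely err by more than $t$ and that span the unknown separator with bounded coefficients.

**Proposition 3.** *Let $S$ have positive margin with separator $w^*$, and suppose the reports of Proposition 2 are available. Let $t,\tau\in(0,1]$. From one round with $C_{d,\tau}\Gamma t^{-p}$ clients, the server can compute a matrix $V$ with rows $v_1,\dots,v_D$ such that, with probability at least $1-\tau$,*
$$w^*=\sum_ic_iv_i\ \text{ for some }c\in[-2,2]^D,\qquad\mathbb P\Big(\min_iv_i\cdot S<-t\Big)\le\tau.\tag{3}$$
*For $t=1$, the identity matrix works and no clients are needed.*

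Using these classifiers as new coordinates multiplies the margin by order $1/t$.

**Proposition 4.** *Let $S$ have margin $\gamma'$ with separator $w^*$, and let $V$ satisfy (3). Put $G=\{S\ne0,\ \min_iv_i\cdot S\ge-t\}$.*

*(a) If $t<\gamma'/(4D)$, then $\sum_iv_i\cdot S>0$ on $G$.*

*(b) If $t\ge\gamma'/(4D)$, then the signed feature $S'$, equal to $VS/\|VS\|_\infty$ on $G$ and to $0$ elsewhere, has margin $\gamma'/(12D^2t)$.*

### 3.5 Classification with MRMA

The following algorithm keeps the evaluation, reversal and averaging steps of Qin and Bai (2026). It builds the weak classifiers from the whole training set, in place of subsamples.

**Algorithm 1: Classification with MRMA after Rescaling**

1. Set $\tau=\alpha/(4D+6)$. Let $t\in[\gamma/(4D),1]$ be the smallest value that Proposition 3 allows with $N_0$ clients.
2. Compute $V$ from the training reports, for $S=Y\bar Z$. Put $\gamma_1=\gamma/(12D^2t)$.
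3. Take a $\gamma_1/4$-net of the unit $\ell_1$ sphere of $\mathbb R^D$, with $B\le C\gamma_1^{-d}$ points. Add to each point an independent uniform vector from the $\ell_1$ ball of radius $\gamma_1/4$, obtaining $w_1,\dots,w_B$.
4. Evaluate each $f^{(b)}(z)=w_b\cdot V\bar z$ with $\lfloor N_1/B\rfloor$ clients.
5. Return $f^\dagger$ from (1), with $r_0=1-3\tau$.

## 4. Theoretical Guarantees for Classification under LDP

We begin with the limit on the two-stage design.

**Theorem 5.** *Let $d\ge2$. If a two-stage protocol with training exponent $p$ is $\alpha$-accurate on $\mathcal P_\gamma$, then*
$$(1+N_0)^{1/p}(1+N_1)^{1/d}\ge c/\gamma.$$

The theorem places no restriction on the number of linear weak classifiers, on how they are built, or on how the evaluations are used. Since $\alpha$ may be any constant below $1/2$, a smaller margin rules out even a fixed advantage over random guessing.

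The hard distributions place most of their mass in a thin slab around an unknown hyperplane. A small amount of further mass is arranged so that training reveals only a wider slab containing it. Inside that slab, the same problem is posed again for the evaluation round.

**Theorem 6.** *Let $d\ge2$. Algorithm 1 is $\alpha$-accurate on $\mathcal P_\gamma$ whenever $N_1\ge C$ and*
$$(1+N_0)^{1/p}\Big(\frac{N_1}{\log N_1}\Big)^{1/d}\ge C/\gamma.$$
*Here the training round is either a Laplace round or uses the randomizer of Proposition 2(a). Without evaluation clients, an $\alpha$-accurate protocol exists whenever $(1+N_0)^{1/p}\ge C/\gamma$.*

Thus no other weighting or aggregation rule improves on (1) by more than a logarithmic factor, once the weak classifiers are well chosen. Algorithm 1 may use many weak classifiers. The next result shows that a fixed number does not suffice for reversal and selection.

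**Proposition 7.** *Suppose a training round with $N_0$ clients and exponent $p$ produces $B$ linear classifiers. Suppose an oracle returns the best of these classifiers and their reversals. If the result is $\alpha$-accurate on $\mathcal P_\gamma$, then $B(1+N_0)^{1/p}\ge c/\gamma$, where $c$ does not depend on $B$.*

Finally, we remove the restrictions on the mechanisms.

**Theorem 8.** *Fix $d\ge2$, $R\ge1$ and $\alpha\in(0,1/2)$. There are $c,C>0$, depending only on these, such that the following holds for all $\varepsilon\in(0,1]$. Consider $R$ general rounds with $n_1,\dots,n_R$ clients, and put*
$$\Pi=\prod_{j=1}^R(1+n_j\varepsilon^2)^{1/(d-1)}.$$
*If $\Pi<c/\gamma$, no protocol is $\alpha$-accurate on $\mathcal P_\gamma$. If $\Pi\ge C/\gamma$, some $\alpha$-accurate protocol uses one bit per client and returns a linear classifier. For $\varepsilon>1$, the same holds with constants that also depend on $\varepsilon$.*

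## 5. Comparison of Designs

**Corollary 9.** *Fix $d\ge2$, $\alpha\in(0,1/2)$ and the privacy budgets, and let $\gamma\to0$. For each design below, the smallest total number of clients allowing $\alpha$-accuracy on $\mathcal P_\gamma$ is of order $\gamma^{-\kappa}$. In the starred rows, the upper bound has an additional factor of at most $\log(1/\gamma)$.*

| Design | Exponent $\kappa$ | $d=4$ | $d=10$ |
|---|---|---|---|
| Laplace round only | $4d-1$ | 15 | 39 |
| Evaluation round only\* | $d$ | 4 | 10 |
| Laplace round, then evaluation\* | $d(4d-1)/(5d-1)$ | 3.16 | 7.96 |
| One general round | $d-1$ | 3 | 9 |
| General round, then evaluation\* | $d(d-1)/(2d-1)$ | 1.71 | 4.74 |
| $R$ general rounds | $(d-1)/R$ | $3/R$ | $9/R$ |

The value $d=4$ is the one used in the main simulations of Qin and Bai (2026). Three conclusions follow.

First, evaluation gives a polynomial gain that no analysis of the Laplace data can reproduce. It lowers the exponent from $4d-1$ to less than $4d/5$.

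Second, $d(4d-1)/(5d-1)<d-1$ holds exactly when $d^2-5d+1>0$. The design therefore has a smaller exponent than every non-interactive protocol for $d\ge5$. For $d\le4$, an optimal single round does better.

Third, most of the room for improvement lies in the training mechanism. With the randomizer of Proposition 2(a), MRMA exceeds the optimal two-round exponent by only $(d-1)/(4d-2)<1/4$.

## 6. Conclusion

For separable data in fixed dimension, we determined the optimal margin exponent of the two-stage design and of LDP protocols with any fixed number of rounds. In both cases, the gains from successive rounds multiply.

The results are worst-case statements, and the constants grow rapidly with $d$. A logarithmic gap remains for the evaluation round. The two-stage bounds concern one round of evaluations of linear classifiers, and the upper bounds assume noiseless labels. Closing the gap and allowing label noise are natural next steps.

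## Appendix A. Theoretical Analysis

### A.1 Margin Amplification

**Proof of Proposition 2.** (a) Assign each point of the boundary of $[-1,1]^D$ to the first face containing it. Partition each face into nested dyadic cells of side $2^{1-l}$, for $l=0,\dots,L$. Here $L$ is the least integer with $2^{2-L}\le t/2$.

The server draws a level $l$ with probability $\pi_l\propto2^{l/2}$, and independent fair signs $\sigma(A)$ for the cells $A$ of that level. The client takes the sign of the cell containing $S$, or a new fair sign if $S=0$. It reports this sign by randomized response. Call the report $O\in\{-1,1\}$.

Given $w$, put $H=\{s:w\cdot s<-t/2\}$. Let $\mathcal C_l$ be the set of maximal cells contained in $H$ that have level $l$. Let $U$ be the union of all these cells, which are disjoint. The function $w\cdot s$ varies by at most $t/2$ on a cell of level $L$. Hence $U\subset H$, and $U$ contains every boundary point with $w\cdot s<-t$.

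For $l\ge1$, the parent of a cell in $\mathcal C_l$ meets both $H$ and its complement. A hyperplane in a $d$-dimensional face meets at most $C_d2^{l(d-1)}$ such parents. Thus $|\mathcal C_l|\le C_d2^{l(d-1)}$. Define
$$T_w=\frac{O}{(2q-1)\pi_l}\sum_{A\in\mathcal C_l}\sigma(A).$$
Independence of the signs gives $\mathbb ET_w=\mathbb P(S\in U)$. It also gives
$$(2q-1)^2\,\mathbb ET_w^2=\sum_{l=0}^L\frac{|\mathcal C_l|}{\pi_l}\le C_d\sum_{l=0}^L2^{l(d-1)+(L-l)/2}\le C_dt^{-(d-1)},$$
where the last step uses $d-1>1/2$.

(b) Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[-1/2,\infty)$. Fix a smooth $\zeta$ equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. Put
$$F_y(z)=\zeta(z)\,\varphi(y\,w\cdot\bar z/t),\qquad\mathcal D=\prod_{i=1}^d(1-\lambda^2\partial_i^2).$$
The characteristic function of $\delta$ is $\prod_i(1+\lambda^2\xi_i^2)^{-1}$, so $\mathbb E\,\mathcal DF_y(z+\delta)=F_y(z)$. Let $I_y$ be the usual bounded unbiased estimate of $I\{Y=y\}$ from the flipped label. Then
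$$T_w=\sum_yI_y\,\mathcal DF_y(Z+\delta)$$
has mean $\mathbb E\varphi(w\cdot S/t)$. This proves the first part of (2).

Let $a=\max_{i\le d}|w_i|\le2$. Outside the slab $\{-t\le y\,w\cdot\bar z\le-t/2\}$, we have $|\mathcal DF_y|\le C$. Inside it, $|\mathcal DF_y|\le C(1+a/t)^{2d}$. The slab meets $[-2,2]^d$ in volume at most $C/(1+a/t)$, and the density of $Z+\delta$ is at most $(2\lambda)^{-d}$. Hence $\mathbb ET_w^2\le C(1+a/t)^{4d-1}\le Ct^{-(4d-1)}$. ∎

**Proof of Proposition 3.** Put
$$\Lambda=(3D)^4,\qquad h=\frac1{2D\Lambda},\qquad t_l=t\Lambda^l,\qquad\tau_l=\tau(3D)^{-l}.$$
Let $L$ be the least $l\ge0$ with $t_l\ge1$, and let $\mathcal G=h\mathbb Z^D\cap[-2,2]^D$. For each $l<L$, collect a separate batch of $\lceil|\mathcal G|\Gamma t_l^{-p}\tau_{l+1}^{-3}\rceil$ reports at resolution $t_l$. All batches are collected in the same round. Since $p\ge1$, their sizes are bounded by a geometric series with sum $C_{d,\tau}\Gamma t^{-p}$.

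For $l=L,\dots,0$, we construct a matrix that satisfies (3) with $(t_l,\tau_l)$ and whose rows have $\ell_1$ norm at most $2$. The identity matrix works for $l=L$.

Suppose $V$ works for $l+1$. For each $b\in\mathcal G$ with $\|V^\top b\|_1\le2$, average $T_{V^\top b}$ over batch $l$. This batch is independent of $V$. By Chebyshev's inequality, all the averages are within $\tau_{l+1}$ of their means, except with probability $\tau_{l+1}$. Assume that they are.

Let $K$ consist of the box $[0,h]^D$ and the points $b$ whose average is at most $2\tau_{l+1}$. For $e\in[0,h]^D$, we have $\|V^\top e\|_1\le2Dh\le1$. On the event $\min_iv_i\cdot S\ge-t_{l+1}$, we also have
$$(V^\top e)\cdot S\ge-Dh\,t_{l+1}=-t_l/2.$$
Together with (2), this shows that every $b\in K$ satisfies
$$\|V^\top b\|_1\le2,\qquad\mathbb P\{(V^\top b)\cdot S<-t_l\}\le3\tau_{l+1}.$$

Write $w^*=V^\top c$ with $c\in[-2,2]^D$. Round $c$ upward to $c+e\in\mathcal G$, with $e\in[0,h]^D$. This is possible because $2/h$ is an integer. Then $\|V^\top(c+e)\|_1\le2$. Since $w^*\cdot S\ge0$, the bound on $(V^\top e)\cdot S$ and (2) give $\mathbb ET_{V^\top(c+e)}\le\tau_{l+1}$. Thus $c+e\in K$.

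Choose $b_1,\dots,b_D\in K$ to maximize $|\det(b_1,\dots,b_D)|$. The maximum is positive because $K$ contains a box. By Cramer's rule, each point of $K$ is a combination of the $b_i$ with coefficients in $[-1,1]$. Hence $c=(c+e)-e$ is a combination with coefficients in $[-2,2]$.

The rows $V^\top b_1,\dots,V^\top b_D$ therefore satisfy (3) at level $l$, with exceptional mass at most $3D\tau_{l+1}=\tau_l$. The total failure probability is at most $\sum_{l\ge0}\tau_{l+1}\le\tau$. ∎

**Proof of Proposition 4.** (a) Each $2-c_i$ lies in $[0,4]$. Hence, on $G$,
$$2\sum_iv_i\cdot S=w^*\cdot S+\sum_i(2-c_i)\,v_i\cdot S\ge\gamma'-4Dt>0.$$

(b) On $G$, we have $VS\ne0$ because $c\cdot VS=w^*\cdot S>0$. We also have $\sum_iv_i\cdot S\ge\|VS\|_1-2Dt$. Put $s=\gamma'/(4Dt)\le1$. Then
$$(c+s\mathbf 1)\cdot VS\ge\gamma'+s\|VS\|_1-2Dts\ge s\|VS\|_\infty.$$
Since $\|c+s\mathbf 1\|_1\le3D$, the margin of $S'$ is at least $s/(3D)$. ∎

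### A.2 A Nested Family of Distributions

Write $z=(u,x)$, with $u\in\mathbb R^m$ and $m=d-1$. Fix a smooth probability density $g$ supported in $[-1,1]^m$. Put
$$\beta=\tfrac12-\alpha,\qquad\eta=\frac\beta{2R},\qquad k=2d.$$
Let $L_1,\dots,L_k$ be the Lagrange basis polynomials for the nodes $1/k,2/k,\dots,1$. By continuity, we can fix $h\in(0,1/(3k)]$ such that
$$|L_i(s)-L_i(0)|\le\eta/k\qquad\text{for all }|s|\le h\text{ and all }i.\tag{A.1}$$

Given $\rho_1,\dots,\rho_R\in(0,1]$ and an integer $M\ge1$, define the scales
$$A_1=\frac1{6d},\qquad W_j=\rho_jA_j,\qquad A_{j+1}=\frac{hW_j}{3d}.$$
Assume that
$$2\gamma(2M+1)\le hW_R.\tag{A.2}$$
This holds whenever $\gamma\le cM^{-1}\prod_j\rho_j$. No constant below depends on $M$ or on the $\rho_j$.

Draw independently $\theta_j$ uniform on $[A_j,2A_j]^d$, for $j\le R$, and $J$ uniform on $\{1,\dots,M\}$. Write $\Theta=(\theta_1,\dots,\theta_R,J)$. Put $\ell_j(u)=\sum_{l\le j}\theta_l\cdot(u,1)$, with $\ell_0=0$.

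For $u\in[-1,1]^m$ and $y=\pm1$, define the nodes $x_{j,i}=\ell_j(u)+yW_ji/k$ and the measures
$$\mu_j=(1-j\eta)\,\delta_{\ell_j(u)}+\frac\eta k\sum_{i=1}^k\delta_{x_{j,i}}\quad(j\le R),\qquad\mu_{R+1}=(1-R\eta)\,\delta_{\ell_R(u)+2\gamma(2J+y)}.$$
Here $\delta_x$ is a unit point mass. Next define
$$c_{j,i}=\int\Big\{L_i(0)-L_i\Big(\frac{y(x-\ell_j(u))}{W_j}\Big)\Big\}\,\mu_{j+1}(dx),\qquad\nu_j=\mu_j+\sum_{l<j}\sum_{i=1}^k\Big(\frac\eta k+c_{l,i}\Big)\delta_{x_{l,i}}.$$

Under $P_j$, the label $y$ is uniform, $u$ is independent of $y$ with density $g$, and $x$ has conditional law $\nu_j$. Put $P=P_{R+1}$. For $j\le R$, let $\psi_{j,u,y}$ be the image of $\nu_{R+1}-\nu_j$ under $x\mapsto x-\ell_j(u)$.

**Lemma 10.** *Each $\nu_j$ is a probability measure on $[-1,1]$, and $P\in\mathcal P_\gamma$. For $j\le R$:*

*(a) $P_j$ depends on $\Theta$ only through $\theta_1,\dots,\theta_j$.*

*(b) $\psi_{j,u,y}$ does not depend on $\theta_1,\dots,\theta_j$, and $\psi_{R,u,y}$ does not depend on $u$.*

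*(c) $\psi_{j,u,y}$ is supported in $[-W_j,W_j]$, has total variation norm at most $2$, and annihilates polynomials of degree less than $k$.*

**Proof.** The measure $\mu_{j+1}$ has mass $1-j\eta$. It lies within $3dA_{j+1}=hW_j$ of $\ell_j(u)$; for $j=R$, this is (A.2). By (A.1), $|c_{j,i}|\le\eta/k$, so every $\nu_j$ is nonnegative. Moreover,
$$\nu_{j+1}-\nu_j=\mu_{j+1}-(1-j\eta)\,\delta_{\ell_j(u)}+\sum_ic_{j,i}\,\delta_{x_{j,i}}.\tag{A.3}$$
By the definition of $c_{j,i}$, this measure annihilates each polynomial $L_i(y(x-\ell_j(u))/W_j)$. These span the polynomials in $x$ of degree less than $k$. In particular, every $\nu_j$ has the mass of $\nu_1$, which is $1$.

The coefficient $c_{j,i}$ involves only $\theta_{j+1}$ if $j<R$. If $j=R$, it involves only $J$ and does not depend on $u$. This proves (a), and summing (A.3) proves (b).

Since $A_{l+1}\le A_l/2$, all atoms of $\mu_l$ with $l>j$ lie within $\sum_{l>j}3dA_l\le2hW_j$ of $\ell_j(u)$. The same is true of the point $\ell_R(u)+4J\gamma$. This completes (c), and shows that all atoms satisfy $|x|\le2dA_1+W_1\le1/2$.

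Finally, take $f^*(u,x)=x-\ell_R(u)-4J\gamma$. At the atom of $\mu_{R+1}$, we have $yf^*=2\gamma$. At $x_{j,i}$,
$$yf^*\ge W_j/k-2hW_j\ge hW_j\ge2\gamma.$$
The coefficients of $f^*$ have $\ell_1$ norm at most $1+\sum_{l=1}^{R+1}3dA_l\le2$. Hence $P\in\mathcal P_\gamma$. ∎

### A.3 Information in One Report

Write $QP$ for the law of a report when the record has law $P$.

**Lemma 11.** *Fix $j\le R$, a randomizer $Q$, and all components of $\Theta$ except $\theta_j$. Then $\mathbb E_{\theta_j}\mathrm{KL}(QP_j\,\|\,QP)$ is at most:*

*(a) $C_d\,e^\varepsilon(e^\varepsilon-1)^2\rho_j^{d-1}$, if $Q$ is any $\varepsilon$-LDP randomizer;*

*(b) $C\rho_R^{d}$, if $j=R$ and $Q$ evaluates a linear classifier;*

*(c) $C\rho_1^{4d-1}$, if $j=1$ and $Q$ is the Laplace randomizer.*

**Proof.** Write $A=A_j$, $W=W_j$ and $\theta_j=(a,b)\in\mathbb R^m\times\mathbb R$. For a fixed label $y$, put $\psi_u=\psi_{j,u,y}$ and $\chi_u(\omega)=\int e^{\mathrm i\omega s}\psi_u(ds)$. Lemma 10(c) and Taylor's theorem give
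$$|\chi_u(\omega)|\le2\min\{1,|W\omega|^k\}.\tag{A.4}$$
Fourier transforms use the kernel $e^{-\mathrm i\omega x}$. We repeatedly use $\mathrm{KL}\le\chi^2$.

(a) Let $Q_0$ be the law of the report for one fixed record. For every record, the report has a density with respect to $Q_0$ taking values in $[e^{-\varepsilon},e^\varepsilon]$. Write this density at the report $o$ as $1+(e^\varepsilon-1)\phi_o(z,y)$, where $|\phi_o|\le1$. Then
$$\mathrm{KL}(QP_j\,\|\,QP)\le e^\varepsilon(e^\varepsilon-1)^2\int\Big\{\int\phi_o\,d(P-P_j)\Big\}^2Q_0(do).$$
It suffices to bound the mean square of the inner integral by $C_d\rho_j^m$, for one function $|\phi|\le1$ and one label $y$.

Put $\tilde\phi(u,v)=\phi(u,\ell_{j-1}(u)+v,y)\,I\{|v|\le3dA\}$. On the support of $\theta_j$, the integral for label $y$ equals
$$F(a,b)=\int g(u)\int\tilde\phi(u,a\cdot u+b+s)\,\psi_u(ds)\,du.$$
Neither $\tilde\phi$ nor $\psi_u$ depends on $(a,b)$, so this formula defines $F$ on all of $\mathbb R^d$. Let $\Phi(u,\omega)$ be the Fourier transform of $\tilde\phi(u,\cdot)$. The Fourier transform of $F$ in $b$ is
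$$\int g(u)\,\Phi(u,\omega)\,\chi_u(\omega)\,e^{\mathrm i\omega a\cdot u}\,du.$$
Plancherel's theorem, first in $b$ and then in $a$, gives
$$\iint F^2\,da\,db=\frac1{2\pi}\int\Big(\frac{2\pi}{|\omega|}\Big)^m\int g(u)^2|\Phi(u,\omega)|^2|\chi_u(\omega)|^2\,du\,d\omega.\tag{A.5}$$
By (A.4), $|\chi_u(\omega)|^2\le4|W\omega|^m$. Also $\int\tilde\phi(u,v)^2dv\le6dA$. Thus (A.5) is at most $C_dW^mA$. The density of $\theta_j$ is at most $A^{-d}$, so $\mathbb EF^2\le C_d(W/A)^m$.

(b) The report is a bit whose mean lies in $[1-q,q]$. The divergence is therefore at most $C$ times the squared difference between the accuracies of the classifier $f$ under $P$ and $P_R$. It suffices to bound, for each label, the mean square of
$$F(a,b)=\int g(u)\int\operatorname{sign}f(u,\ell_R(u)+s)\,\psi(ds)\,du.$$
Here $\psi=\psi_u$ does not depend on $u$, by Lemma 10(b).

If $f$ does not involve $x$, then $F=0$ because $\psi$ has mass zero. Otherwise there is a point $(a_0,b_0)$, not depending on $\theta_R$, such that for almost every $(a,b)$,
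$$F(a,b)=\pm\int g(u)\,H\big((a-a_0)\cdot u+b-b_0\big)\,du,\qquad H(v)=\int\operatorname{sign}(v+s)\,\psi(ds).$$
The function $H$ is bounded and vanishes outside $[-W,W]$. Differentiating it as a distribution gives $|\hat H(\omega)|=2|\chi(\omega)|/|\omega|$. The calculation in (A.5) now yields
$$\iint F^2\,da\,db\le C\int\frac{\min\{1,|W\omega|^{2k}\}}{|\omega|^{d+1}}\,d\omega\le CW^d,$$
since $2k>d$. Dividing by $A^d$ proves (b).

(c) By data processing, we may assume that the label is reported without noise. Fix $y$. Let $P^y$ be the conditional law of $Z$ under $P$, and let $\Delta$ be its difference from the conditional law under $P_1$. Let $K$ be the density of the Laplace noise. We must bound $\int(\Delta*K)^2/(P^y*K)$.

Let $\pi(z)$ be the point of the cube nearest to $z$, and put $e(z)=\|z-\pi(z)\|_1$. For $z'$ in the cube, $K(z-z')=e^{-e(z)/\lambda}K(\pi(z)-z')$. Therefore
$$(P^y*K)(z)\ge c\,e^{-e(z)/\lambda},\qquad(\Delta*K)(z)=e^{-e(z)/\lambda}(\Delta*K)(\pi(z)).$$
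Integrating out a coordinate that lies beyond a face of the cube gives a factor $\lambda$ against $e^{-e(z)/\lambda}$, and a factor $\lambda/2$ against $e^{-2e(z)/\lambda}$. It follows that
$$\int\frac{(\Delta*K)^2}{P^y*K}\le C\|\Delta*K\|_2^2.$$

Put $G_\omega(u)=g(u)\chi_u(-\omega)$. Then $|\hat\Delta(\xi,\omega)|=|\hat G_\omega(\xi+\omega a)|$. The inequality $1+(s-s')^2\le2(1+s^2)(1+s'^2)$ gives
$$\frac1{1+\lambda^2\xi_i^2}\le\frac{2\{1+\lambda^2(\xi_i+\omega a_i)^2\}}{1+\lambda^2\omega^2a_i^2}.$$
Every $a_i$ is at least $1/(6d)$. By Plancherel's theorem,
$$\|\Delta*K\|_2^2\le C\int|\omega|^{-4d}\,\Big\|\prod_{i=1}^m(1-\lambda^2\partial_i^2)\,G_\omega\Big\|_2^2\,d\omega.\tag{A.6}$$

Summing (A.3) shows that $\chi_u(\omega)=E(u,W\omega)$, where $E(u,s)=\sum_nb_n(u)e^{\mathrm is\sigma_n(u)}$ has at most $C$ terms. Each $b_n$ is a polynomial of degree less than $k$, each $\sigma_n$ is affine, and both are bounded by $1$ on the cube. By equivalence of norms on polynomials of bounded degree, their derivatives are bounded by $C$ there.

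Hence any $u$-derivative of $E$ of order at most $2m$ is bounded by $C|s|^{2m}$ for $|s|\ge1$. For every $u$, the function $E(u,\cdot)$ vanishes to order $k$ at $0$, and so its $u$-derivatives do too. They are therefore bounded by $C|s|^k$ for $|s|\le1$. Since $k=2d$ and $m=d-1$, the right side of (A.6) is at most
$$C\int_{|\omega|\le1/W}W^{4d}\,d\omega+C\int_{|\omega|>1/W}W^{4d-4}|\omega|^{-4}\,d\omega\le CW^{4d-1}.$$
As $W\le\rho_1$, this proves (c). ∎

### A.4 Combining the Rounds

**Lemma 12.** *Consider an $R$-round protocol whose rounds are general, except that the first may be a Laplace round and the last may be an evaluation round. Let $p_j$ be $d-1$, $4d-1$ or $d$ for a general, Laplace or evaluation round, respectively. Put $n_j'=n_je^\varepsilon(e^\varepsilon-1)^2$ for a general round, and $n_j'=n_j$ otherwise. If the protocol is $\alpha$-accurate on $\mathcal P_\gamma$, then*
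$$\prod_j(1+n_j')^{1/p_j}\ge c/\gamma.$$
*If all rounds are general, $c$ depends only on $d$, $R$ and $\alpha$.*

**Proof.** Take $M=\lceil2/\beta\rceil$ and $\rho_j=c_0(1+n_j')^{-1/p_j}$, where $c_0\le1$ is chosen below. We show that (A.2) contradicts $\alpha$-accuracy. The lemma then follows from the sufficient condition stated after (A.2).

Draw $\Theta$ and compare two experiments. In the *real* experiment, every record has law $P$. In the *ideal* experiment, the records of round $j$ have law $P_j$. The transcript includes the server's randomness.

By Lemma 10(a), the ideal transcript before round $j$ is generated from $\theta_1,\dots,\theta_{j-1}$ and independent randomness. Conditionally on this transcript and the other components of $\Theta$, the vector $\theta_j$ is still uniform, and the randomizers of round $j$ are fixed. For the joint laws of $\Theta$ and the transcript, the chain rule and Lemma 11 give
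$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le C\sum_jn_j'\rho_j^{p_j}\le\beta^2/2,$$
provided $c_0$ is small. By Pinsker's inequality, the two laws are within total variation distance $\beta/2$.

In the ideal experiment, the output $\hat f$ is independent of $J$ given $\theta_1,\dots,\theta_R$. For fixed $u$, put
$$e_i=\operatorname{sign}\hat f\big(u,\ \ell_R(u)+2\gamma(2i+1)\big),\qquad i=0,\dots,M.$$
The component $\mu_{R+1}$ has mass $1-\beta/2$. It places the label $+1$ at index $J$ and the label $-1$ at index $J-1$. The conditional error on this component is
$$\tfrac12-\tfrac14(e_J-e_{J-1}).\tag{A.7}$$
Its average over $J$ telescopes and is at least $\frac12(1-1/M)\ge\frac12(1-\beta/2)$.

The expected error under $P$ in the ideal experiment is thus at least $\frac12(1-\beta/2)^2>\frac12-\beta/2$. In the real experiment it exceeds $\frac12-\beta=\alpha$. Since $P\in\mathcal P_\gamma$ for every $\Theta$, this is a contradiction. ∎

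### A.5 Proofs of the Main Results

**Proof of Theorem 5.** Apply Lemma 12 with $R=2$, $n_1=N_0$ and $n_2=N_1$. ∎

**Proof of Theorem 6.** The choice of $t$ in Algorithm 1 gives
$$\gamma_1\ge c\min\{1,\ \gamma(1+N_0)^{1/p}\}.$$
Assume that (3) holds, which has probability at least $1-\tau$. By Proposition 4(b), some $w$ with $\|w\|_1=1$ satisfies $w\cdot VS\ge\gamma_1\|VS\|_\infty>0$ on $G$, and $\mathbb P(G)\ge1-\tau$. Some $w_b$ lies within $\gamma_1/2$ of $w$. The corresponding $f^{(b)}$ is correct on $G$, so its accuracy is at least $1-\tau$.

By (3), $V\bar Z\ne0$ almost surely. The perturbation in step 3 therefore ensures that, with probability one, $\mathbb P\{f^{(b)}(Z)=0\}=0$ for every $b$. Reversal then turns an accuracy $r$ into $1-r$.

If the constants in the hypothesis are large enough, the bound $B\le C\gamma_1^{-d}$ makes $B$ at most any prescribed constant multiple of $N_1/\log N_1$. Each classifier then has at least $C\log(2B/\tau)$ evaluation clients. By Hoeffding's inequality, all estimated accuracies are within $\tau$ of the truth, except with probability $\tau$.

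On this event, the good classifier has estimated accuracy at least $1-2\tau>r_0$, so the weights in (1) are defined. Every $f^{*(b)}$ with positive weight satisfies $\mathbb P\{Yf^{*(b)}(Z)\le0\}\le4\tau$. The coefficient vectors lie in $\mathbb R^D$. By Carathéodory's theorem, $f^\dagger$ is a convex combination of at most $D+1$ of these classifiers. Hence
$$\mathbb P\{Yf^\dagger(Z)\le0\}\le4(D+1)\tau.$$
Adding the two failure probabilities gives expected error at most $(4D+6)\tau=\alpha$.

For the last assertion, use Proposition 3 with $t=\gamma/(5D)$ and $\tau=\alpha/2$. By Proposition 4(a), the classifier $\sum_iv_i\cdot\bar z$ is $\alpha$-accurate. ∎

**Proof of Proposition 7.** Repeat the proof of Lemma 12 with $R=1$ and $M=\lceil4B/\beta\rceil$. In the ideal experiment, the list of $2B$ classifiers is independent of $J$ given $\theta_1$.

For a linear classifier and fixed $u$, the sequence $e_0,\dots,e_M$ is monotone, so $\sum_{i=1}^M|e_i-e_{i-1}|\le2$. In (A.7), bound the largest advantage in the list by the sum of the absolute advantages. After averaging over $u$ and $J$, the best classifier has conditional error at least $\frac12-B/M\ge\frac12(1-\beta/2)$.

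The same contradiction follows unless (A.2) fails. Thus $\gamma\ge cM^{-1}(1+N_0)^{-1/p}$. ∎

**Proof of Theorem 8.** For $\varepsilon\le1$, we have $e^\varepsilon(e^\varepsilon-1)^2\le9\varepsilon^2$ and $(2q-1)^{-2}\le5\varepsilon^{-2}$. For $\varepsilon>1$, analogous bounds hold with constants depending on $\varepsilon$. The lower bound follows from Lemma 12.

For the upper bound, put $\tau=\alpha/(2R)$, $S_0=Y\bar Z$ and $\gamma_0=\gamma$. In round $j$, apply Propositions 2(a) and 3 to $S_{j-1}$, obtaining a matrix $V_j$. The $n_j$ clients allow a resolution $t_j\in(0,1]$ with
$$t_j\le C(1+n_j\varepsilon^2)^{-1/(d-1)}.$$
If $t_j<\gamma_{j-1}/(4D)$, stop and return $f(z)=\mathbf 1^\top V_j\cdots V_1\bar z$. Otherwise, form $S_j$ as in Proposition 4(b), setting it to zero if $V_jS_{j-1}=0$. Put $\gamma_j=\gamma_{j-1}/(12D^2t_j)$, and note that $\gamma_j\le1/(3D)$.

If the protocol never stopped, we would have $\gamma_R=\gamma\prod_j(12D^2t_j)^{-1}\ge c\gamma\Pi$. This exceeds $1$ when $\Pi\ge C/\gamma$ with $C$ large, a contradiction. So the protocol stops in some round $j\le R$.

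With probability at least $1-R\tau$, condition (3) holds in every round used. The records set aside or exceptional in these rounds then have total mass at most $R\tau$. For every other record, $S_{j-1}$ is a positive multiple of $V_{j-1}\cdots V_1Y\bar Z$, and Proposition 4(a) gives $Yf(Z)>0$. The expected error is at most $2R\tau=\alpha$. ∎

**Proof of Corollary 9.** For the lower bounds, bound the size of each round by the total number of clients in Theorems 5 and 8. For the upper bounds, divide the clients equally among the rounds used in Theorems 6 and 8. For two stages, this gives $1/\kappa=1/p+1/d$. ∎
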